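# Known versus unknown nuisance changes: a three-halves law for change-point tests with independent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** CUSUM tests for a nonlinear parameter also react to changes of the distribution that leave the parameter untouched. Dehling, Vogel and Wendler traced this to a quantity they call the eccentricity. We determine the worst-case cost of such nuisance changes for independent observations with piecewise constant distributions. Consider a change, in the middle third of the sample, between two arbitrary dominated classes of distributions. Suppose it can be detected from $M$ segments of length $L$ with known boundaries. We show that $O(LM^{3/2})$ observations suffice when the boundaries are unknown and at least $4L+2$ apart. For every $L\ge2$ and all large $M$, this bound is optimal up to a factor $\log L$. Kendall's tau attains the exponent. For any fixed minimal segment length of at least ten, detecting a drop from $1$ to $1-\delta$ takes of order $\delta^{-1}$ observations with known boundaries and $\delta^{-3/2}$ with unknown ones. Estimation behaves differently. For the integrated value of a bounded parameter on a convex dominated model, unknown boundaries at least $2L+1$ apart cost only a constant factor and an additive term $L/n$, where $n$ is the sample size.

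## 1. Introduction

Let $X_1,\dots,X_n$ have distributions $F_1,\dots,F_n$, and suppose we want to know whether a parameter $\theta(F_i)$ changes over time. A generalized CUSUM test maximizes over $k$ one of the contrasts
$$
k\,|\hat\theta_{1:k}-\hat\theta_{1:n}|,\qquad \frac{k(n-k)}{n}\,|\hat\theta_{1:k}-\hat\theta_{(k+1):n}|,
$$
where $\hat\theta_{i:j}$ is an estimator computed from $X_i,\dots,X_j$. Dehling, Vogel and Wendler (2026) call these the *first-vs-full* and the *first-vs-last* approach, and compare them for U-statistics with a kernel $h$ of order two. Under a change from $F$ to $G$, the limits of both contrasts involve the *eccentricity*
$$
\rho_{FG}=\iint h\,dF\,dG-\tfrac12\{\theta(F)+\theta(G)\}.
$$
It measures the curvature of $\theta$ along mixtures:
$$
\theta(sF+(1-s)G)=s\theta(F)+(1-s)\theta(G)+2s(1-s)\rho_{FG}. \tag{1.1}
$$

Their analysis exposes a defect that the two approaches share. If $\rho_{FG}\neq0$, both tests reject with probability tending to one even when $\theta(F)=\theta(G)$ (their Corollary 2.11). If $\theta$ does change, both location estimators can be inconsistent (their Example C.2). They close by asking what happens for quantile-based statistics, rank statistics and general functionals.

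The eccentricity arises when observations from different segments are pooled. A statistician who is told where the distribution changes can avoid it altogether. We therefore ask, for an arbitrary parameter, how much of the damage is unavoidable. How many more observations does the best test need because it is not told?

Tests that tolerate nuisance changes have been developed under regularity conditions on the path $i\mapsto F_i$. See Dette, Wu and Zhou (2019) for correlations, and Mies (2023) for smooth functions of moments. Both allow serial dependence, which we do not. Closest to our model are Hao, Niu and Xiao (2023), who build on Müller and Stadtmüller (1999). They estimate a constant variance under frequent mean shifts and assume only a minimal segment length. With known boundaries, our problem belongs to the theory of tests between convex sets of Le Cam (1973) and Birgé (1984). The convex sets in question also appear in the work of Casalaina-Martin et al. (2017) on elicitation. These results do not compare known and unknown boundaries for a general parameter.

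A heuristic example suggests the answer. Suppose that Kendall's tau drops from $1$ to $1-\delta$, while the distribution changes every few observations. If the boundaries are known, one discordant pair inside a segment shows that tau is below one. About $1/\delta$ observations suffice.

If the boundaries are unknown, a discordant pair may merely straddle a boundary. Suppose such spurious pairs occur at rate $q\ge\delta$. There are two ways to proceed.

- We can subtract the expected number of spurious pairs. Their noise remains, and about $q/\delta^2$ observations are needed.
- Two boundaries cannot be close, so of two neighbouring discordant pairs at least one is genuine. Waiting for this pattern takes about $1/(q\delta)$ observations.

The least favourable rate is $q=\sqrt\delta$, where both methods need $\delta^{-3/2}$ observations. We prove that this calculation gives the correct order, and that no parameter has a larger exponent. All results are for independent data, and the tests concern a change in the middle third of the sample.

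**(A)** Suppose a change between two dominated classes of distributions is detectable from $M$ known segments of length $L$. Then it is detectable from $O(LM^{3/2})$ observations whose unknown boundaries are at least $4L+2$ apart. It can be located to within the same order. The constants are absolute, and no smoothness, convexity or moment condition is needed.

**(B)** For every $L\ge2$ and all large $M$, there are classes that require of order $LM^{3/2}/\log L$ observations. This remains true if the minimal segment length is any fixed multiple of $L$.

**(C)** Let Kendall's tau drop from $\theta_0$ to $\theta_1\ge1/2$, and fix a minimal segment length of at least ten. The necessary and sufficient sample size is of order
$$
\frac{1-\theta_1}{(\theta_0-\theta_1)^2}\ \text{ with known boundaries},\qquad
\frac{\sqrt{1-\theta_1}}{(\theta_0-\theta_1)^2}\ \text{ with unknown boundaries}.
$$

**(D)** Let $\theta$ be any bounded parameter on a convex dominated model. With unknown boundaries at least $2L+1$ apart, its CUSUM curve can be estimated as accurately as its average over known segments of length $L$, up to a constant factor and an additive term $L/n$.

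Section 2 contains (A), (B) and (D). Section 3 treats examples, including (C), and Section 4 concludes. The proofs are in the appendices.

## 2. General results

The observations are independent and take values in $\mathbb R^p$. An index $\kappa$ with $F_\kappa\ne F_{\kappa+1}$ is a *break*, whether or not the parameter changes there. A sequence has *spacing* $\ell$ if any two breaks differ by at least $\ell$.

A *kernel of order* $L$ is a bounded, symmetric, measurable function $h$ of $L$ observations. We write $\theta_h(F)=\int h\,dF^{\otimes L}$, and $U_{i:j}$ for the U-statistic with kernel $h$ computed from $X_i,\dots,X_j$. The letters $c$ and $C$ denote positive absolute constants, which may vary from line to line.

### 2.1. Known and unknown breaks

Let $\mathcal A$ and $\mathcal B$ be nonempty classes of distributions. Typical choices are $\{\theta\le u\}$ and $\{\theta\ge v\}$, or $\{\theta=u\}$ and $\{|\theta-u|\ge\delta\}$. We consider
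$$
\begin{aligned}
H_0&:\ \text{all }F_i\text{ lie in }\mathcal A,\text{ or all }F_i\text{ lie in }\mathcal B,\\
H_1&:\ F_i\in\mathcal A\text{ for }i\le k^\star\text{ and }F_i\in\mathcal B\text{ for }i>k^\star,\text{ for some }k^\star\in[n/3,2n/3].
\end{aligned}\tag{2.1}
$$
Changes within a class are nuisance changes. The opposite direction of change is covered by exchanging the classes.

**Definition 2.1.** The *error* of a test is the supremum of its rejection probability under $H_0$ plus the supremum of its acceptance probability under $H_1$.

1. $\mathcal E(n,\ell)$ is the infimum of the error over all tests, when both hypotheses are restricted to sequences of length $n$ with spacing $\ell$.
2. For $M\ge2$, the *oracle error* $\mathcal E^\circ(M,L)$ is the same infimum when $n=ML$ and breaks occur only at multiples of $L$.

The same notation will be used for other pairs of hypotheses.

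### 2.2. Removing the eccentricity

For a kernel of order $L$, put $b=2L+1$ and
$$
Z_i=2\,U_{(i+1):(i+L)}-U_{(i+1):(i+b)}. \tag{2.2}
$$
It is convenient to work with two-sided sequences. A finite sequence can always be extended by repeating its first and last distribution.

**Lemma 2.2.** *Let $(F_i)_{i\in\mathbb Z}$ have spacing $b$. For each break $\kappa$ let $J_\kappa=\{\kappa-b+1,\dots,\kappa\}$. These sets are disjoint, $EZ_i=\theta_h(F_i)$ outside their union, and*
$$
\sum_{i\in J_\kappa}\{EZ_i-\theta_h(F_i)\}=0\quad\text{for every break }\kappa .
$$

For the variance kernel, this is a form of the extrapolation used by Müller and Stadtmüller (1999) and Hao, Niu and Xiao (2023). The lemma removes the effect of the breaks on the mean. The main difficulty is their effect on the variance.

### 2.3. The test and the estimation of change location

**Definition 2.3.** A kernel $h$ with $|h|\le1$ *separates $\mathcal A$ from $\mathcal B$ with margin* $\eta>0$ if
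$$
-\theta_h(F)\ge\eta+\theta_{h^2}(F)\quad(F\in\mathcal A),\qquad
\theta_h(G)\ge\eta+\theta_{h^2}(G)\quad(G\in\mathcal B).
$$

Such a kernel solves the problem with known breaks. Let $Y_1,\dots,Y_k$ be independent, where $Y_j$ is an i.i.d. sample of size $L$ from some $G_j\in\mathcal B$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$
P\Big(\sum_{j=1}^k h(Y_j)\le0\Big)\le\prod_{j=1}^kEe^{-h(Y_j)}\le e^{-k\eta}. \tag{2.3}
$$
The symmetric bound holds on $\mathcal A$. The converse is a variant of the Le Cam–Birgé theory.

**Lemma 2.4.** *Let $\mathcal A\cup\mathcal B$ be dominated by a $\sigma$-finite measure, and let $\mathcal E^\circ(M,L)\le1/2$. Then some kernel of order $L$ separates $\mathcal A$ from $\mathcal B$ with margin $1/(32M)$. This holds even if $H_0$ is restricted to sequences in $\mathcal A$.*

With unknown breaks, the sum of the $Z_i$ has a mean of order at least $n\eta$ and a variance of order at most $nL$. These bounds give only the sample size $L\eta^{-2}$. To do better, we give more weight to a window whose neighbours fluctuate strongly. Suppose that $|h|\le t\le1$, and define
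$$
W_i=Z_i\Big(\frac{\sqrt\eta}{t}+\frac{Z_{i-b}^2+Z_{i+b}^2}{t^2}\Big),\qquad \gamma=\frac{\eta^{3/2}}{t}. \tag{2.4}
$$
A break that adds noise to one window also raises the weight of the adjacent windows, and these contain no break. As a result, the variance of $\sum W_i$ is controlled by its mean.

**Proposition 2.5.** *Let $h$ separate $\mathcal A$ from $\mathcal B$ with margin $\eta$, and let $|h|\le t\le1$. Let $(F_i)_{i\in\mathbb Z}$ lie in $\mathcal B$ and have spacing $2b=4L+2$. There is a random variable $\Gamma\ge0$ with $Ee^{\Gamma/2}\le2$ such that*
$$
\sum_{i=1}^kW_i\ \ge\ \tfrac12k\gamma-6000\,b\,(1+\Gamma)\qquad\text{for all }k\ge1 .
$$
*The same statement holds for the backward sums $\sum_{i=1}^kW_{-i}$. For sequences in $\mathcal A$, both hold with $-W_i$ in place of $W_i$.*

Let $T'$ be the sum of all $W_i$ that can be computed from the first $\lfloor n/3\rfloor$ observations. Define $T''$ in the same way from the last $\lfloor n/3\rfloor$. The test rejects if $T'<0<T''$. We estimate the change location by a minimizer $\hat k\in\{0,\dots,n\}$ of $\sum_{i\le k}W_i$, omitting the terms that cannot be computed from the sample.

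**Theorem 2.6.** *Let $\mathcal A\cup\mathcal B$ be dominated, and let $\mathcal E^\circ(M,L)\le1/2$. Use the kernel of Lemma 2.4 and $t=1$.*

1. *The test above shows that, for all $n\ge2$,*
$$
\mathcal E(n,4L+2)\le C\exp\Big(-\frac{c\,n}{LM^{3/2}}\Big).
$$
2. *For every sequence with spacing $4L+2$ that changes from $\mathcal A$ to $\mathcal B$ at some $k^\star\in\{1,\dots,n-1\}$,*
$$
P(|\hat k-k^\star|\ge j)\le C\exp\Big(-\frac{c\,j}{LM^{3/2}}\Big),\qquad j\ge1 .
$$

The parameter values before and after the change can be left unspecified, at the cost of a logarithmic factor in the sample size and some slack in the hypotheses. Let $\mathcal P$ be a dominated model and $\theta:\mathcal P\to[0,1]$ any function. In *problem $(\Delta,\delta)$*, all $F_i$ lie in $\mathcal P$, and
$$
\begin{aligned}
H_0&:\ |\theta(F_i)-\theta(F_j)|\le\Delta\ \text{ for all }i,j,\\
H_1&:\ |\theta(F_i)-\theta(F_j)|\ge\delta\ \text{ for all }i\le k^\star<j,\text{ for some }k^\star\in[n/3,2n/3].
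\end{aligned}
$$

**Corollary 2.7.** *Let $0<2\Delta<\delta\le1$, and suppose that $\mathcal E^\circ(M,L)\le1/2$ for problem $(2\Delta,\delta)$. Then, for problem $(\Delta,2\delta+2\Delta)$,*
$$
\mathcal E(n,4L+2)\le \frac C\Delta\exp\Big(-\frac{c\,n}{LM^{3/2}}\Big).
$$

### 2.4. Optimality of the exponent

**Theorem 2.8.** *Let $L\ge2$ and $M\ge2^{16}$. There are finite classes $\mathcal A$ and $\mathcal B$ of bivariate distributions, with Kendall's tau constant on each, for which problem (2.1) has $\mathcal E^\circ(M,L)\le1/2$ and*
$$
\mathcal E(n,\ell)\ \ge\ 1-C\Big(\frac\ell L\Big)^{3/2}\Big(\frac{n\log L}{LM^{3/2}}+\frac1M\Big)^{1/2}
\qquad\text{for all }\ell\ge L,\ n\ge2\ell .
$$

Let $M\to\infty$ with $\ell/L$ bounded and $n=o(LM^{3/2}/\log L)$. Then no test does asymptotically better than guessing. For each fixed $L\ge2$, the order in Theorem 2.6 (1) is therefore exact. Since $L$ may be large, the phenomenon is not confined to short segments.

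### 2.5. Estimation of the CUSUM curve

Let $\theta:\mathcal P\to[0,1]$ and $\Theta(k)=n^{-1}\sum_{i\le k}\theta(F_i)$. The curve $\Theta(k)-(k/n)\Theta(n)$ vanishes when $\theta$ is constant. It is a tent with apex at $k^\star$ when $\theta$ changes once. The first-vs-full and first-vs-last processes miss this curve by multiples of the eccentricity (Dehling, Vogel and Wendler, 2026, Theorem 2.9).

Define
$$
\mathcal R(n,\ell)=\inf_{\hat\Theta}\ \sup\ \Big\{E\max_{k\le n}|\hat\Theta(k)-\Theta(k)|^2\Big\}^{1/2},
$$
where the supremum is over sequences in $\mathcal P$ with spacing $\ell$. Let $\mathcal R^\circ(M,L)$ be the minimax root mean squared error for estimating $M^{-1}\sum_{j\le M}\theta(G_j)$ from independent samples $Y_j\sim G_j^{\otimes L}$ with $G_j\in\mathcal P$. Clearly $\mathcal R(ML,L)\ge\mathcal R^\circ(M,L)$.

**Theorem 2.9.** *Let $\mathcal P$ be convex and dominated, and let $\theta:\mathcal P\to[0,1]$ be any function. For $1\le L\le n$,*
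$$
\mathcal R(n,2L+1)\le C\Big\{\mathcal R^\circ(\lfloor n/L\rfloor,L)+\frac Ln\Big\}.
$$

The estimator is the partial sum process of (2.2) for a suitable kernel. The additive term is at most $n^{-1/2}$ when $L\le\sqrt n$.

## 3. Examples

### 3.1. Kendall's tau

Let $\theta$ be Kendall's tau on the class of all bivariate distributions with continuous marginals. The null hypothesis is now that $\theta(F_i)$ is constant, with an unspecified value. Under the alternative, $\theta(F_i)$ equals $\theta_0$ up to some $k^\star\in[n/3,2n/3]$ and $\theta_1$ afterwards.

**Theorem 3.1.** *Let $1/2\le\theta_1<\theta_0\le1$, and put*
$$
x=\frac{(\theta_0-\theta_1)^2}{\sqrt{1-\theta_1}},\qquad y=\frac{(\theta_0-\theta_1)^2}{1-\theta_1}.
$$

1. *(Known breaks.) For $\ell\ge2$, $M\ge2$ and $n=M\ell$,*
$$
1-C(ny)^{1/2}\le\mathcal E^\circ(M,\ell)\le Ce^{-cny}.
$$
2. *(Unknown breaks.) For $\ell\ge10$ and $n\ge2\ell$, with $C_\ell$ depending only on $\ell$,*
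$$
1-C_\ell(nx)^{1/3}\le\mathcal E(n,\ell)\le Ce^{-cnx}.
$$

For fixed spacing, not knowing the breaks thus multiplies the required sample size by a factor of order $(1-\theta_1)^{-1/2}$. The factor is bounded under moderate dependence and diverges under strong dependence. At $\theta_0=1$, the smallest detectable drop has order $n^{-1}$ with known breaks and $n^{-2/3}$ with unknown breaks. The kernel of the test is an explicit affine function of Kendall's kernel, with coefficients depending on $\theta_0$ and $\theta_1$.

### 3.2. Means and quantiles

If the dominated classes $\mathcal A$ and $\mathcal B$ are convex, unknown breaks cost only a constant factor. This is classical, and it follows quickly from the above. If $\mathcal E^\circ(M,L)\le1/2$, then any $F\in\mathcal A$ and $G\in\mathcal B$ have squared Hellinger distance at least $1/(4ML)$. Mixtures stay within each class, so the proof of Lemma 2.4 gives a kernel of order one with margin $1/(32ML)$. By (2.3), $O(ML)$ observations suffice without any spacing condition.

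This covers a mean or a quantile that moves from at most $u$ to above $v$, within a convex dominated model. For a kernel of order two on a convex model, (1.1) shows that a level set is convex exactly when $\rho_{FG}=0$ for all its members $F$ and $G$. For tests between two such level sets, a polynomial loss therefore requires nonzero eccentricity.

### 3.3. Other functionals

Consider all distributions with a Lebesgue density on the unit interval or the unit square. This model is convex and dominated. Gini's mean difference, the interquartile range, Spearman's rho and Pearson's correlation are bounded on it. After an affine rescaling, Theorem 2.6, Corollary 2.7 and Theorem 2.9 apply to each of them. No differentiability is used.

## 4. Conclusion

For independent data with sufficiently spaced breaks, the bias caused by the eccentricity can be removed exactly. The accompanying noise cannot always be removed. In the worst case it raises the number of segments needed for a test from $M$ to $M^{3/2}$, up to a factor $\log L$, and Kendall's tau already attains this exponent. For estimation over a convex dominated model, it costs only a constant factor and a boundary term.

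Several questions remain. The general upper bounds enlarge the spacing by a constant factor, and we have not determined the worst-case exponent at equal spacing. The factor $\log L$ separates Theorems 2.6 and 2.8 when $L$ grows. The general kernels come from a minimax theorem and are not explicit, and the constants have not been tuned for practical use. Serial dependence is not covered.

## Appendix A. Tools

**Hellinger distance.** Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The two error probabilities of any test of $P$ against $Q$ sum to at least $1-H(P,Q)$. The quantity $H^2$ is subadditive over products and does not increase under Markov kernels. For Bernoulli laws with $0\le\alpha<\beta\le1/2$,
$$
H^2(\mathrm{Ber}(\alpha),\mathrm{Ber}(\beta))\le\frac{(\beta-\alpha)^2}{\beta}+\frac{(\beta-\alpha)^2}{1-\alpha}\le\frac{2(\beta-\alpha)^2}{\beta}. \tag{A.1}
$$

**Minimax theorem** (Fan, 1953). Let $\mathcal H$ be a compact convex set in a Hausdorff topological vector space, and let $\Pi$ be convex. If $\Lambda(h,\pi)$ is concave and upper semicontinuous in $h$ and affine in $\pi$, then $\max_h\inf_\pi\Lambda=\inf_\pi\max_h\Lambda$.

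We take for $\mathcal H$ a closed ball of $L^\infty(\nu^{\otimes L})$ with the weak-* topology, where $\nu$ dominates the model. On this ball $h\mapsto\theta_h(F)$ is continuous, and $h\mapsto\theta_{h^2}(F)$ is convex and lower semicontinuous. Symmetrizing $h$ preserves the former and does not increase the latter. The optimizers below can therefore be taken symmetric.

**Bayes's identity.** Let $s$ be uniform on $[0,1]$, and given $s$ let $j$ be binomial with parameters $a$ and $s$. Then $j$ is uniform on $\{0,\dots,a\}$. Let $U$ be a bounded symmetric statistic of $j$ draws from $F$ and $a-j$ draws from $G$. Given $s$, it has the same law as under i.i.d. sampling from $F^{(s)}=sF+(1-s)G$. Writing $E_j$ and $\operatorname{Var}_j$ for moments given $j$, we obtain
$$
\frac1{a+1}\sum_{j=0}^aE_jU=\int_0^1E_{F^{(s)}}U\,ds,\qquad
\frac1{a+1}\sum_{j=0}^a\operatorname{Var}_jU\le\int_0^1\operatorname{Var}_{F^{(s)}}U\,ds. \tag{A.2}
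$$
The inequality is $E\operatorname{Var}(U\mid s,j)\le E\operatorname{Var}(U\mid s)$.

## Appendix B. Proofs of Section 2

### B.1. Proof of Section 2.2 (Removing the eccentricity)

*Proof of Lemma 2.2.* Disjointness follows from the spacing. If $i$ lies in no $J_\kappa$, then $F_i=\dots=F_{i+b}$, and so $EZ_i=\theta_h(F_i)$.

Let $\kappa$ be a break from $F$ to $G$. For $i\in J_\kappa$ we have $F_i=F$. For $a\in\{L,b\}$, the window $X_{i+1},\dots,X_{i+a}$ contains $\min(\kappa-i,a)$ observations from $F$, and the others are from $G$. Windows drawn entirely from $F$ have expectation $\theta_h(F)$. Hence (A.2) gives
$$
\sum_{i\in J_\kappa}\{EU_{(i+1):(i+a)}-\theta_h(F)\}=(a+1)\int_0^1\{\theta_h(F^{(s)})-\theta_h(F)\}\,ds .
$$
The claim follows from $2(L+1)=b+1$. ∎

### B.2. Proofs of Section 2.3 (The test and the estimation of change location)

*Proof of Lemma 2.4.* Let $P$ be a finite mixture of laws $F^{\otimes L}$ with $F\in\mathcal A$, and let $Q$ be such a mixture over $\mathcal B$. Put $k=\lceil M/2\rceil$. Then $P^{\otimes M}$ is a mixture of null distributions of the oracle problem, and $P^{\otimes k}\otimes Q^{\otimes(M-k)}$ is a mixture of alternatives. Thus $\mathcal E^\circ(M,L)\le1/2$ implies $H^2(P,Q)\ge1/(4M)$.

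For $|h|\le1$ and a finitely supported probability $\pi$ on the disjoint union of the classes, set
$$
\Lambda(h,\pi)=\sum_{G\in\mathcal B}\pi(G)\{\theta_h(G)-\theta_{h^2}(G)\}-\sum_{F\in\mathcal A}\pi(F)\{\theta_h(F)+\theta_{h^2}(F)\}.
$$
This equals $\int\{h(\beta-\alpha)-h^2(\alpha+\beta)\}\,d\nu^{\otimes L}$. Here $\alpha=(1-s)f$ and $\beta=sg$, where $s=\pi(\mathcal B)$ and $f,g$ are densities of mixtures $P,Q$ as above. For $h=(\beta-\alpha)/\{2(\alpha+\beta)\}$, with $0/0=0$, we get
$$
\Lambda(h,\pi)=\frac14\int\frac{(\beta-\alpha)^2}{\alpha+\beta}
\ge\frac14\int(\sqrt\beta-\sqrt\alpha)^2
\ge\frac14\Big(1-\int\sqrt{fg}\Big)=\frac{H^2(P,Q)}8\ge\frac1{32M}.
$$
By the minimax theorem, a single $h$ satisfies $\Lambda(h,\pi)\ge1/(32M)$ for all $\pi$. Taking point masses gives Definition 2.3. ∎

*Proof of Proposition 2.5.* Put
$$
\mu_i=\theta_h(F_i),\qquad q_i=EZ_i^2/t^2,\qquad w_i=\sqrt\eta/t+q_{i-b}+q_{i+b},\qquad a_i=\mu_iw_i .
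$$
We have $\eta\le\mu_i\le t$ and $|Z_i|\le3t$. Hence $\gamma\le1$, $|W_i|\le57$ and $\gamma\le a_i\le19$. For a finite interval $I\subset\mathbb Z$, write $A_I=\sum_{i\in I}a_i$.

*Step 1: the mean.* The variables $Z_{i-b},Z_i,Z_{i+b}$ are independent, so $EW_i-a_i=w_i(EZ_i-\mu_i)$.

Let $i\in J_\kappa$. Then $Z_{i-b}$ uses only indices in $[\kappa-2b+2,\kappa]$, and $Z_{i+b}$ uses only indices in $[\kappa+2,\kappa+2b]$. By the spacing, the distribution is constant on each of these ranges. So $w_i$ is constant on $J_\kappa$, and Lemma 2.2 gives $\sum_{i\in J_\kappa}(EW_i-a_i)=0$.

At most two sets $J_\kappa$ meet $I$ without being contained in it, and $|EW_i-a_i|\le76$. Therefore
$$
\sum_{i\in I}EW_i\ge A_I-152\,b. \tag{B.1}
$$

*Step 2: the second moment.* By independence and $EZ_i^4\le9t^4q_i$,
$$
EW_i^2\le3\eta q_i+27t^2q_i(q_{i-b}+q_{i+b}).
$$
For the first term, $\eta q_i\le\mu_{i+b}q_i\le a_{i+b}$.

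For the second, the spacing implies that $F_i=\dots=F_{i+b}$ or $F_{i+b}=\dots=F_{i+2b}$. In the first case, Minkowski's inequality and Definition 2.3 give $t^2q_i\le9\theta_{h^2}(F_i)\le9\mu_i$. In the second case they give $t^2q_{i+b}\le9\mu_{i+b}$. In either case,
$$
t^2q_iq_{i+b}\le9(\mu_iq_{i+b}+\mu_{i+b}q_i)\le9(a_i+a_{i+b}).
$$
Thus $EW_i^2\le3a_{i+b}+243(a_{i-b}+2a_i+a_{i+b})$. Shifting $I$ by $b$ increases $A_I$ by at most $19b$, so
$$
\sum_{i\in I}EW_i^2\le1000\,(A_I+19\,b). \tag{B.2}
$$

*Step 3: concentration.* We split the sum into independent subsequences, as in Hoeffding (1963). Let $\lambda=1/2000$ and
$$
\psi_i=-\lambda W_i+\lambda EW_i-\lambda^2EW_i^2 .
$$
Since $|\lambda W_i|\le1$, we have $Ee^{\psi_i}\le1$. The variable $W_i$ depends only on $X_{i-b+1},\dots,X_{i+2b}$. Hence the $\psi_i$ within one residue class $j$ modulo $3b$ are independent.

Let $\Gamma_j=\sup_{k\ge0}\sum_{1\le i\le k,\ i\equiv j}\psi_i$. The maximal inequality for nonnegative supermartingales gives $P(\Gamma_j>z)\le e^{-z}$, so $Ee^{\Gamma_j/2}\le2$. By convexity, the average $\Gamma$ of the $3b$ variables $\Gamma_j$ satisfies the same bound. For $I=\{1,\dots,k\}$, (B.1) and (B.2) yield
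$$
3b\,\Gamma\ \ge\ \sum_{i\in I}\psi_i\ \ge\ \lambda\Big(-\sum_{i\in I}W_i+\tfrac12A_I-162\,b\Big).
$$
Since $A_I\ge k\gamma$, this proves the claim.

The argument is identical for backward sums. For sequences in $\mathcal A$, replace $h$ by $-h$, which changes the sign of $W_i$. ∎

*Proof of Theorem 2.6.* Take $m$ consecutive observations with distributions in $\mathcal B$ and spacing $2b$. Let $T$ be the sum of the $(m-3b+1)_+$ terms $W_i$ computable from them. Proposition 2.5 and $\gamma\le1$ give
$$
P(T\le0)\le C\exp(-cm\gamma/L). \tag{B.3}
$$
For $m<3b$ this is trivial after enlarging $C$. On $\mathcal A$, the same bound holds for $P(T\ge0)$. Under both hypotheses, each of the two outer thirds of the sample stays within one class. Part (1) follows with $\gamma=(32M)^{-3/2}$.

For part (2), the event $\hat k\ge k^\star+j$ implies $\sum_{k^\star<i\le k^\star+k}W_i\le0$ for some $k\ge j$. Extend the post-change observations to a two-sided sequence in $\mathcal B$ without adding breaks, and compute the $W_i$ from it. This alters at most $3b$ terms of the sum, each by at most $114$. Proposition 2.5 then gives $j\gamma/2\le6000b(1+\Gamma)+342b$. This has probability at most $C\exp(-cj\gamma/L)$. The event $\hat k\le k^\star-j$ is treated with backward sums on $\mathcal A$. ∎

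*Proof of Corollary 2.7.* For integers $0\le j\le1/\Delta$, put
$$
I_j=[j\Delta,(j+2)\Delta],\qquad\mathcal A_j=\{\theta\in I_j\},\qquad\mathcal B_j=\{\operatorname{dist}(\theta,I_j)\ge\delta\}.
$$
Discard those $j$ for which $\mathcal A_j$ is empty. Under the null hypothesis of problem $(\Delta,2\delta+2\Delta)$, the whole sequence lies in some $\mathcal A_j$.

Under its alternative, for every $j$, one of the two sides of $k^\star$ lies entirely in $\mathcal B_j$. Otherwise two values on opposite sides would differ by less than $2\delta+2\Delta$. We may therefore assume that no $\mathcal B_j$ is empty, since the alternative would then be empty.

Sequences in $\mathcal A_j$ satisfy the null hypothesis of problem $(2\Delta,\delta)$, and changes from $\mathcal A_j$ to $\mathcal B_j$ satisfy its alternative. Lemma 2.4 thus provides a kernel for each $j$, with statistics $T_j'$ and $T_j''$. Accept if $T'_j<0$ and $T''_j<0$ for some $j$. The claim follows from (B.3) and a union bound. ∎

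### B.3. Proofs of Section 2.4 (Optimality of the exponent)

We hide random signs in many cells, so that only repeated visits to a cell are informative. This device is familiar from lower bounds in distribution testing, for example Paninski (2008). Here it is combined with random breaks.

Let $K\ge1$, $\sigma\in\{0,1\}^K$ and $p\in[0,1/4]$. Define $\varepsilon\in[0,1/4]$ by $2\varepsilon(1-\varepsilon)=p$. Take independently a *cell* $N$ uniform on $\{1,\dots,K\}$, a *flip* $\zeta\sim\mathrm{Ber}(\varepsilon)$, and $\xi$ uniform on $(0,1)$. The *sign* is $S=\sigma_N\oplus\zeta$, with addition modulo two. Let $F_{\sigma,p}$ be the law of
$$
(2N+S+\xi,\ \ 2N+1-S+\xi).
$$
Its marginals are continuous. Two such points are discordant exactly when they have the same cell and different signs. Under $F_{\sigma,p}$ this has probability $p/K$. Kendall's tau therefore equals $1-2p/K$, whatever $\sigma$ is.

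Let $p_0<p_1$ correspond to $\varepsilon_0<\varepsilon_1$. Then $\varepsilon_1-\varepsilon_0\le p_1-p_0$ and $\varepsilon_1\ge p_1/2$. By (A.1),
$$
H^2(\mathrm{Ber}(\varepsilon_0),\mathrm{Ber}(\varepsilon_1))\le4(p_1-p_0)^2/p_1. \tag{B.4}
$$

Now let $m\ge\ell$. Call a set $\mathcal D=\{0=\kappa_0<\dots<\kappa_r=m\}$ *admissible* if all its increments lie in $[\ell,2\ell]$. Such sets exist, since every integer at least $\ell$ is a sum of integers in $[\ell,2\ell]$. Draw $\mathcal D$ among the admissible sets with probability proportional to $\ell^{-r}$. For each segment $(\kappa_{j-1},\kappa_j]$, draw an independent uniform $\sigma$ and sample i.i.d. from $F_{\sigma,p}$. Let $Q_p$ be the resulting law of the $m$ observations.

**Lemma B.1.** *For $0\le p_0<p_1\le1/4$,*
$$
H^2(Q_{p_0},Q_{p_1})\le C(p_1-p_0)^2\Big\{\frac{m\ell\log(2\ell)}K+\frac1{p_1}\Big(\frac{m\ell^3}{K^2}+\frac{\ell^2}K\Big)\Big\}.
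$$

*Proof. Step 1: collisions.* The cells $N_1,\dots,N_m$ are i.i.d. and independent of $\mathcal D$. A *collision* is a pair $e=(i,j)$ with $0<j-i<2\ell$ and $N_i=N_j$. Put $I_e=[i-5\ell,i+6\ell]$. Call $e$ *isolated* if $I_e\subset[1,m-1]$ and no other collision $(i',j')$ has $|i'-i|\le14\ell$.

Let $B$ be the set of indices that belong to a non-isolated collision. A given pair at distance less than $2\ell$ is a collision with probability $1/K$. Two distinct such pairs are both collisions with probability $1/K^2$, even if they share an index. Counting nearby pairs and pairs near the ends gives
$$
E|B|\le C(m\ell^3/K^2+\ell^2/K). \tag{B.5}
$$

Let $\mathcal G$ consist of all cells and of the part of $\mathcal D$ outside the intervals $I_e$ of the isolated collisions. The law of $\mathcal G$ does not depend on $p$. Hence $H^2(Q_{p_0},Q_{p_1})$ is at most the expected squared Hellinger distance between the conditional laws of the signs given $\mathcal G$.

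*Step 2: the hidden breaks.* Apart from $0,m\in\mathcal D$, admissibility says that no two points are closer than $\ell$, and that any $2\ell$ consecutive integers in $[0,m]$ contain a point. The intervals $I_e$ of isolated collisions are more than $3\ell$ apart, so each constraint involves at most one of them. The weight $\ell^{-r}$ factorizes over the points. Thus the sets $\mathcal D\cap I_e$ are conditionally independent given $\mathcal G$.

For an isolated collision $e=(i,j)$, let $\omega_e$ be the conditional probability given $\mathcal G$ that $\mathcal D$ meets $[i,j-1]$. This is the probability that $i$ and $j$ lie in different segments. We claim that
$$
\omega_e\ge c\,(j-i)/\ell. \tag{B.6}
$$

Let $R(d)$ be the sum of $\ell^{-r}$ over all ways of writing $d$ as an ordered sum of $r\ge1$ integers in $[\ell,2\ell]$. Then
$$
c/\ell\le R(d)\le C/\ell\qquad\text{for }3\ell\le d\le11\ell .
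$$
For the upper bound, note that $r\le11$ and that there are at most $(\ell+1)^{r-1}$ sums with $r$ terms. For the lower bound, choose $r\le11$ with $1.2\ell\le d/r\le1.8\ell$. Any choice of the first $r-1$ terms within $\ell/55$ of $d/r$ leaves a last term in $[\ell,2\ell]$. For $\ell\ge55$ this gives at least $(\ell/55)^{r-1}$ sums. For $\ell<55$ it suffices that one sum exists.

Condition further on the first and last points $\kappa'$ and $\kappa''$ of $\mathcal D\cap I_e$. They satisfy $\kappa'<i-3\ell$ and $\kappa''>i+4\ell$. An integer $\kappa\in[i,i+\ell)$ then belongs to $\mathcal D$ with probability
$$
\frac{R(\kappa-\kappa')\,R(\kappa''-\kappa)}{R(\kappa''-\kappa')}\ge\frac c\ell .
$$
These $\ell$ events are disjoint, and $\min(j-i,\ell)\ge(j-i)/2$. This proves (B.6).

*Step 3: the law of the signs.* Given the cells and all of $\mathcal D$, group the indices by segment and cell. Different groups use independent uniform bits $\sigma_N$. Any two indices in one group form a collision, and an index of an isolated collision belongs to no other collision. The signs therefore split into independent parts of three kinds.

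- An index in no collision has a uniform sign.
- The signs in $B$ are generated from the grouping of $B$, uniform bits, and the flips $(\zeta_i)_{i\in B}$. This grouping is determined by $\mathcal G$, because the span of a non-isolated collision meets no interval $I_e$ of an isolated one.
- For an isolated collision $(i,j)$, the sign $S_i$ is uniform and independent of $S_i\oplus S_j$. The latter is $\mathrm{Ber}(1/2)$ if $i$ and $j$ lie in different segments, and $\mathrm{Ber}(p)$ otherwise.

Now average over the hidden breaks, using the conditional independence from Step 2. Given $\mathcal G$, the signs are obtained, by a Markov kernel not depending on $p$, from the independent variables
$$
\zeta_i\sim\mathrm{Ber}(\varepsilon)\quad(i\in B),\qquad
S_i\oplus S_j\sim\mathrm{Ber}\big(\omega_e/2+(1-\omega_e)p\big)\quad(e=(i,j)\text{ isolated}).
$$

By (A.1) and (B.6), an isolated collision contributes at most $C(p_1-p_0)^2\ell/(j-i)$ to the squared Hellinger distance. For each value of $j-i$, the expected number of collisions is at most $m/K$. Summing over $0<j-i<2\ell$ gives the first term of the lemma. The remaining terms follow from (B.4) and (B.5). ∎

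To apply the lemma, let $n\ge2\ell$ and $m=\lfloor n/2\rfloor$. Draw the first $n-m$ observations from one fixed $F_{\sigma,p_0}$, and the last $m$ from $Q_{p_0}$ or $Q_{p_1}$. The first choice is a mixture of null distributions with spacing $\ell$. The second is a mixture of alternatives with spacing $\ell$ and $k^\star=n-m$. Hence
$$
\mathcal E(n,\ell)\ge1-H(Q_{p_0},Q_{p_1}). \tag{B.7}
$$
This holds for (2.1) with $\mathcal A=\{F_{\sigma,p_0}\}_\sigma$ and $\mathcal B=\{F_{\sigma,p_1}\}_\sigma$, and for any larger pair of hypotheses.

*Proof of Theorem 2.8.* Use these classes with $K=\lceil L^2\sqrt M\rceil$, $p_0=0$ and $p_1=64/\sqrt M\le1/4$.

A block of $L$ observations from a member of $\mathcal A$ contains no discordant pair. Under a member of $\mathcal B$, a given pair is discordant with probability $p_1/K$. Two distinct pairs are both discordant with probability at most $p_1/K^2$. Since $\binom L2\le K/2$, Bonferroni's inequality shows that a block contains a discordant pair with probability at least
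$$
\frac34\binom L2\frac{p_1}K\ge\frac6M .
$$
Reject if none of the first $\lfloor M/3\rfloor$ blocks contains a discordant pair and one of the last $\lfloor M/3\rfloor$ does. As $\lfloor M/3\rfloor\ge M/4$, each error probability is at most $e^{-3/2}<1/4$. Thus $\mathcal E^\circ(M,L)\le1/2$.

On the other hand, Lemma B.1 gives
$$
H^2(Q_0,Q_{p_1})\le C\Big\{\frac{n\ell\log(2\ell)}{L^2M^{3/2}}+\frac{n\ell^3}{L^4M^{3/2}}+\frac{\ell^2}{L^2M}\Big\}
\le C\Big(\frac\ell L\Big)^3\Big\{\frac{n\log L}{LM^{3/2}}+\frac1M\Big\}.
$$
The theorem follows from (B.7). ∎

### B.4. Proofs of Section 2.5 (Estimation of the CUSUM curve)

Polyanskiy and Wu (2019) used convex duality to show that, under regularity conditions, averages of the form $M^{-1}\sum h(Y_j)$ are rate-optimal for separable functionals. We prove the version needed here directly, by the projection method of Hájek (1968).

**Lemma B.2.** *Let $\mathcal P$ be dominated and $r>\mathcal R^\circ(M,L)$. There is a kernel $h$ of order $L$ such that, for all $F\in\mathcal P$,*
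$$
|\theta_h(F)-\theta(F)|\le4r,\qquad \theta_{h^2}(F)-\theta_h(F)^2\le4Mr^2 .
$$

*Proof.* Choose an estimator $T(Y_1,\dots,Y_M)$ whose root mean squared error is at most $r$ everywhere. By truncation and symmetrization, we may assume that it is symmetric and takes values in $[0,1]$.

For a finitely supported prior $\pi$ on $\mathcal P$, let the pairs $(G_j,Y_j)$ be i.i.d., with $G_j\sim\pi$ and $Y_j\sim G_j^{\otimes L}$ given $G_j$. Put
$$
D=T-\frac1M\sum_{j=1}^M\theta(G_j),\qquad
h_\pi(y)=M\{E_\pi T(y,Y_2,\dots,Y_M)-E_\pi T\}+\int\theta\,d\pi .
$$
Then $|h_\pi|\le M+1$ and $E_\pi D^2\le r^2$. Write
$$
\beta_h(G)=\theta_h(G)-\theta(G),\qquad v_h(G)=\int\{h-\theta(G)\}^2\,dG^{\otimes L}.
$$

We have $E_\pi(D\mid G_j,Y_j)-E_\pi D=\{h_\pi(Y_j)-\theta(G_j)\}/M$. These are the projections of $D$ onto $M$ mutually orthogonal subspaces. Hence
$$
\int v_{h_\pi}\,d\pi\le Mr^2. \tag{B.8}
$$

Given three such priors, consider the path $\pi(s)=\tfrac12\{(1-s)\pi_0+s\pi_1+\pi_2\}$ for $0\le s\le1$. The function $E_{\pi(s)}D$ is a polynomial in $s$, bounded by $r$ in absolute value. By the product rule and the symmetry of $T$,
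$$
\frac d{ds}E_{\pi(s)}D=\frac12\int\beta_{h_{\pi(s)}}\,d(\pi_1-\pi_0).
$$
By the mean value theorem, this derivative is at most $2r$ at some $s$. For this $s$ and $h=h_{\pi(s)}$, (B.8) and $\pi_2\le2\pi(s)$ give
$$
\frac1{4r}\int\beta_h\,d(\pi_1-\pi_0)+\frac1{2Mr^2}\int v_h\,d\pi_2\le2 .
$$

The left side is convex and lower semicontinuous in $h$, and affine in $(\pi_0,\pi_1,\pi_2)$. By the minimax theorem, one $h$ with $|h|\le M+1$ satisfies the inequality for all triples. Therefore $\sup\beta_h-\inf\beta_h\le8r$ and $\sup v_h\le4Mr^2$. Subtracting a constant from $h$ completes the proof. ∎

*Proof of Theorem 2.9.* The claim is trivial for $n\le b$, so let $n>b$. Put $M=\lfloor n/L\rfloor$ and take $r\in(\mathcal R^\circ(M,L),1]$. Use the kernel of Lemma B.2, write $V=4Mr^2$, and define
$$
\hat\Theta(k)=\frac1n\sum_{i=1}^{\min(k,\,n-b)}Z_i .
$$
On $\mathcal P$, the oscillation of $\theta_h$ is at most $9$. Under i.i.d. sampling from a member of $\mathcal P$, every U-statistic with kernel $h$ has variance at most $V$. By convexity, these bounds apply to all the mixtures $F^{(s)}$ in (A.2).

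Apply the first part of (A.2) to $|U-\theta_h(F)|$ and the second part to $U$, for both window lengths. For every break $\kappa$ this gives
$$
\sum_{i\in J_\kappa}|EZ_i-\theta_h(F_i)|\le Cb(1+\sqrt V),\qquad\sum_{i\in J_\kappa}\operatorname{Var}Z_i\le CbV .
$$
By Lemma 2.2, only the at most two incomplete sets $J_\kappa$ contribute to a partial sum of $EZ_i-\theta_h(F_i)$. Hence
$$
\max_k|E\hat\Theta(k)-\Theta(k)|\le4r+Cb(1+\sqrt V)/n .
$$

Outside the sets $J_\kappa$ we have $\operatorname{Var}Z_i\le9V$, so $\sum_{i=1}^{n-b}\operatorname{Var}Z_i\le CnV$. The $Z_i$ within one residue class modulo $b$ are independent. Doob's inequality for each class, followed by the Minkowski and Cauchy–Schwarz inequalities, gives
$$
\Big\{E\max_k|\hat\Theta(k)-E\hat\Theta(k)|^2\Big\}^{1/2}\le\frac2n\Big(b\sum_{i=1}^{n-b}\operatorname{Var}Z_i\Big)^{1/2}\le C\sqrt{bV/n}.
$$
Since $bM\le3n$, the risk is at most $C(r+L/n)$. Finally, let $r$ decrease to $\mathcal R^\circ(M,L)$. ∎

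## Appendix C. Proofs of Section 3

*Proof of Theorem 3.1.* Let $g$ be the indicator that two points are discordant, and let $d(F)=\theta_g(F)=\{1-\theta(F)\}/2$. Put $u=(1-\theta_0)/2$ and $v=(1-\theta_1)/2$, so that $0\le u<v\le1/4$. Up to absolute factors, $x$ equals $(v-u)^2/\sqrt v$ and $y$ equals $(v-u)^2/v$.

*Upper bounds.* For $0\le\alpha<\beta\le1$, define
$$
t=\frac{\beta-\alpha}{10\beta},\qquad \eta=\frac{(\beta-\alpha)^2}{40\beta},\qquad h=t\Big(g-\frac{\alpha+\beta}2\Big).
$$
Then $|h|\le t$. Suppose that $d(F)\le\alpha$ or $d(F)\ge\beta$, and put $z=|d(F)-(\alpha+\beta)/2|\ge(\beta-\alpha)/2$. We have $|\theta_h(F)|=tz$ and $\eta\le tz/2$. Moreover,
$$
\theta_{h^2}(F)\le t^2\Big\{d(F)+\frac{\alpha+\beta}2\Big\}\le t^2(z+2\beta)\le t^2\,\frac{5\beta z}{\beta-\alpha}=\frac{tz}2 .
$$
So $h$ separates $\{d\le\alpha\}$ from $\{d\ge\beta\}$ with margin $\eta$, and $\gamma=\eta^{3/2}/t\ge c(\beta-\alpha)^2/\sqrt\beta$.

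Let $w=(u+v)/2$. Compute $T'$ with $(\alpha,\beta)=(u,w)$ and $T''$ with $(\alpha,\beta)=(w,v)$. Reject if $T'<0<T''$. The kernels have order two, so (B.3) applies for $\ell\ge10$. Note that (B.3) does not require domination. Each of the following statements fails with probability at most $Ce^{-cnx}$.

- Under the alternative, $T'<0<T''$.
- If $d(F_i)$ is constant and at least $w$, then $T'>0$.
- If $d(F_i)$ is constant and at most $w$, then $T''<0$.

This proves the upper bound in (2).

With known breaks, each outer third contains at least $(\lfloor n/3\rfloor-2)/3$ disjoint pairs lying within segments. Replace $T'$ and $T''$ by the sums of the respective kernels over these pairs. Then (2.3) gives the upper bound in (1).

*Lower bounds.* For (1), use the family of Appendix B.3 with $K=1$ and a fixed $\sigma$. By (B.4), $H^2(F_{\sigma,u},F_{\sigma,v})\le4(v-u)^2/v$. Compare the i.i.d. sequence from $F_{\sigma,u}$ with a single change to $F_{\sigma,v}$ after $\lceil M/2\rceil$ blocks. This gives $\mathcal E^\circ(M,\ell)\ge1-C(ny)^{1/2}$.

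For (2), take $K=\lfloor1/(2\sqrt v)\rfloor\ge1$, $p_0=Ku$ and $p_1=Kv\le1/4$. The laws $F_{\sigma,p_0}$ and $F_{\sigma,p_1}$ have Kendall's tau $\theta_0$ and $\theta_1$. By Lemma B.1,
$$
H^2(Q_{p_0},Q_{p_1})\le C_\ell(v-u)^2\Big(nK+\frac n{Kv}+\frac1v\Big)\le C_\ell\,(nx+x^{2/3}).
$$
The last step uses $1/(4\sqrt v)\le K\le1/(2\sqrt v)$ and $v-u\le v$. If $nx\le1$, the right side is at most $2C_\ell(nx)^{2/3}$, and (B.7) gives the claim. If $nx>1$, the lower bound is trivial for $C_\ell\ge1$. ∎
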